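# How Fast Does Depth Close the In-Context Forecasting Gap?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Self-Attention (LSA) is a standard model for studying why Transformers trail linear predictors in time series forecasting (TSF). Zhou, Wang, Goel and Zhang showed that on AR($p$) data one LSA layer has a positive excess risk, generically at least of order $1/n$ in the context length $n$. For deeper networks they proved neither a positive lower bound nor a rate. We obtain both for their single-head architecture. Let $D=(3^L-1)/2$, and let $V$ be the variance of the optimal linear forecast. For Gaussian AR($p$) data we prove that: (1) every $L$-layer network has excess risk at least $V/\binom{D+n/2+1}{D}$, for all $n>p$ and all $L$; (2) for every $p\ge3$ and every $L$, the optimal excess risk is $\Theta(n^{-D})$; and (3) if $L\le2$ or $p\ge2^{L-1}$, it is asymptotic to $D!\,(2/n)^DV$. The exponent persists for general linear processes. For non-Gaussian autoregressions, the constant $2$ becomes the kurtosis of the noise minus one.

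> *"It is difficult to make predictions, especially about the future."* — Danish saying

## 1 Introduction

Time series forecasting is one of the few sequence tasks on which Transformers have not displaced simple models: linear baselines often match or beat them [ZCZX23]. Zhou, Wang, Goel and Zhang [ZWGZ25] gave a representational explanation. They feed the Hankel matrix of a fixed AR($p$) process to an LSA network and compare the best network with the best linear predictor.

Their main result [ZWGZ25, Theorems 3.4 and 3.5] concerns one layer. It bounds the excess risk from below by a quadratic form in a Schur complement $\Delta_n\succ0$, and gives the expansion $\Delta_n=B_p/n+o(1/n)$. The matrix $B_p$ is expressed through sixth moments. It is positive semidefinite, and is stated to be generically definite. For several layers they prove monotonicity in depth and a lower bound that is only shown to be nonnegative [ZWGZ25, Appendix F.4]. This leaves open how large the gap is, whether it survives at every depth, and whether depth changes its order.

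We show that the gap survives at every depth and that each layer roughly triples its exponent. The rates at depths $1,2,3,4$ are $n^{-1},n^{-4},n^{-13},n^{-40}$. One head and a window of three lags suffice to attain them.

Our contributions are the following.

- We show that the forecast is a polynomial of degree $D=(3^L-1)/2$ in the Gram matrix, and construct single-head networks that use this degree in full without extra width (Section 3.1).
- For Gaussian AR($p$) data we prove an explicit lower bound at every depth and context length. We match its exponent when $p\ge3$, and its leading constant when $L\le2$ or $p\ge2^{L-1}$. The case $L=1$ gives $B_p=2\Gamma_p$, twice the autocovariance matrix (Section 3.2).
- We extend the law to linear processes with non-Gaussian and possibly asymmetric innovations (Section 3.3).

### 1.1 Related Work

**Limits of Attention on Dependent Data.** The closest work is [ZWGZ25], whose model and benchmark we adopt. We know of no later improvement of its gap theorem. Cole et al. [CZLZ25] study a family of linear dynamical systems. They obtain error $O(\log T/T)$ at logarithmic depth for sequences of length $T$, and a non-vanishing lower bound for one layer. Vladarean, Zhang and Sra [VZS26] find the optimal single layer for noisy linear systems. In those two papers the dynamics vary between prompts and must be estimated. Here the process is fixed, so the whole gap is representational. For independent regression data with a prior of nonzero mean, Zhang, Wu and Bartlett [ZWB24] found a related error that attention without an MLP cannot remove.

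**Depth and Polynomial Degree.** The degree bound $3^L$ is known. Gatmiry et al. [GSR+24] combine degree growth with a rescaling of the prompt to prove worst-case depth lower bounds. Our Gaussian lower bound applies this idea to the random scale of a single trajectory. Gai, Li and Zhang [GLZ26] represent every Gram polynomial of degree $D$ at depth $\lceil\log_3(2D+1)\rceil$. Their networks use auxiliary feature blocks, many heads and a free readout, none of which is available here.

Second-order iterations of Newton–Schulz type [Sch33] are implemented by Transformers in [FCJS24, GYW+24, VVSG24]. Our narrow construction realizes the classical third-order version with a single head. The extremal problems that we use are classical [Sze75], and a Jacobi analogue appears in a depth analysis of linear attention in [PLLG26].

## 2 Preliminaries

**Notations.** Throughout, $n>p\ge1$, $m:=n-p$, $L\ge1$, and
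$$D:=\frac{3^L-1}{2}=1+3+\dots+3^{L-1},\qquad \binom{D+\beta}{D}:=\prod_{j=1}^D\Big(1+\frac\beta j\Big).$$
The standard basis vectors are $e_i$, and $\|\cdot\|_r$ is the $L^r$ norm. Asymptotic statements are for $n\to\infty$ with $L$, $p$ and the process fixed.

### 2.1 Time Series

**Definition 2.1 (Linear and AR($p$) Processes).** Let $(\varepsilon_t)_{t\in\mathbb Z}$ be i.i.d. and centered, with variance $\sigma^2\in(0,\infty)$. A *linear process* is $x_t=\sum_{k\ge0}\psi_k\varepsilon_{t-k}$ with $\psi_0=1$ and $\sum_k|\psi_k|<\infty$. It is a *stable AR($p$) process* if $x_t=\sum_{j=1}^p\rho_jx_{t-j}+\varepsilon_t$, where $1-\sum_j\rho_jz^j$ has no zero in $|z|\le1$.

We allow $\rho_p=0$, so $p$ is a window length and may exceed the true order. Put $\gamma_k:=\mathbb E[x_tx_{t+k}]$ and
$$\mathbf x:=(x_{n-p+1},\dots,x_n)^\top,\quad \Gamma_p:=\mathbb E[\mathbf x\mathbf x^\top]\succ0,\quad w:=\Gamma_p^{-1}\mathbb E[\mathbf x\,x_{n+1}],\quad V:=w^\top\Gamma_pw.$$
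The best linear forecast from $p$ lags is $w^\top\mathbf x$. For AR($p$) data, $w=(\rho_p,\dots,\rho_1)^\top$ and $V=\gamma_0-\sigma^2$. We assume $w\ne0$, since otherwise zero weights reproduce the linear forecast.

### 2.2 Transformer Architecture

**Definition 2.2 ($L$-Layer LSA Transformer [ZWGZ25]).** Let $M:=\mathrm{diag}(I_m,0)$. On an input $H^{(0)}\in\mathbb R^{(p+1)\times(m+1)}$, the network computes
$$H^{(\ell+1)}=H^{(\ell)}+\tfrac1mP_\ell H^{(\ell)}MH^{(\ell)\top}Q_\ell H^{(\ell)},\qquad \ell=0,\dots,L-1.$$
The weights $P_\ell,Q_\ell\in\mathbb R^{(p+1)\times(p+1)}$ are arbitrary.

### 2.3 In-Context Time Series Forecasting

The input is the Hankel matrix $H$. Its $t$-th column is $(x_t,\dots,x_{t+p})^\top$ for $t\le m$, and its last column is $(\mathbf x^\top,0)^\top$. The forecast is the *label slot* $\hat x_{n+1}:=H^{(L)}_{p+1,m+1}$. We write $G:=\frac1mHMH^\top$ for the Gram matrix.

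**Definition 2.3 (Gap).** The gap at depth $L$ is
$$\mathcal E_{n,L}:=\inf_{\{P_\ell,Q_\ell\}}\mathbb E\big[(\hat x_{n+1}-w^\top\mathbf x)^2\big].$$

For AR($p$) data, $x_{n+1}-w^\top\mathbf x$ is centered and independent of $x_{1:n}$. The best network then has mean squared error $\sigma^2+\mathcal E_{n,L}$, against $\sigma^2$ for the best linear predictor. For other linear processes, Definition 2.3 is the notion of gap used in [ZWGZ25, Appendix H].

The matrix $\Delta_n$ of [ZWGZ25] is the second moment of the residual of $\mathbf x$ regressed on $\mathrm{vech}(G)\otimes\mathbf x$. Equivalently,
$$v^\top\Delta_nv=\min_{\Phi\text{ linear}}\mathbb E\big[(\Phi(G)^\top\mathbf x-v^\top\mathbf x)^2\big]\qquad(v\in\mathbb R^p).\tag{1}$$

## 3 Main Results

Section 3.1 describes the forecasts that a deep network can produce. Section 3.2 derives finite-sample bounds for Gaussian autoregressions, and Section 3.3 treats general linear processes. Complete proofs are in Appendices A, B and C, respectively.

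### 3.1 Feature-Space View

**Lemma 3.1 (Polynomial lifting).** Every $L$-layer forecast equals $\Phi(G)^\top\mathbf x$ for an $\mathbb R^p$-valued polynomial $\Phi$ of degree at most $D$ with $\Phi(0)=0$.

The network must therefore imitate the constant $w$ by a polynomial that vanishes at the origin. Our constructions use polynomials in one statistic, the mean squared residual in the context:
$$a:=(-w^\top,1)^\top,\qquad S:=a^\top Ga.$$

**Definition 3.2 (Attainable polynomial).** A polynomial $q$ with $q(0)=1$ is *attainable* if some sequence of $L$-layer forecasts converges to $(1-q(S))\,w^\top\mathbf x$, coefficient by coefficient, as polynomials in $x_{1:n}$.

If $q$ is attainable and $\mathbb E|\varepsilon_t|^{2\cdot3^L}<\infty$, the convergence also holds in $L^2$. Hence
$$\mathcal E_{n,L}\le\mathbb E\big[q(S)^2(w^\top\mathbf x)^2\big].\tag{2}$$

**Proposition 3.3 (Single-head constructions).** Let $s_0>0$.

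(a) If $L\le2$ or $p\ge2^{L-1}$, every real-rooted $q$ of degree $D$ with $q(0)=1$ is attainable.

(b) If $p\ge3$, then $(1-s/s_0)^D$ is attainable for every $L$.

(c) If $p\in\{1,2\}$, some multiple of $(1-s/s_0)^{(p+1)^{L-1}}$ is attainable. It has degree at most $D$ and does not depend on $n$.

*Proof Sketch for (b).* Two rows are treated as one complex row, with normalized energy $g$. One head multiplies this row by $1+\alpha g$, where $\alpha=-\frac12+\frac{i}{2\sqrt3}$. Since
$$3g\,|1+\alpha g|^2=1-(1-g)^3,$$
each layer cubes $1-g$. The same head multiplies a third row by $1-g$, so that row collects the exponent $1+3+\dots+3^{L-1}$.

> **Takeaway 1: The Gap Is a Polynomial Approximation Error.** LSA has no linear path to the label slot. It must build the coefficient $w$ from the Gram matrix, and depth $L$ gives it degree $(3^L-1)/2$ for this purpose.

### 3.2 The Finite-Sample Gap at Every Depth (Core Result)

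**Theorem 3.4 (Depth–context law: Gaussian AR($p$)).** Let $(x_t)$ be a stable Gaussian AR($p$) process.

(a) For all $n>p\ge1$ and $L\ge1$,
$$\mathcal E_{n,L}\ \ge\ V\Big/\binom{D+n/2+1}{D}\ >\ 0.$$

(b) If $L\le2$ or $p\ge2^{L-1}$, then for all $n>p$,
$$\mathcal E_{n,L}\ \le\ V\Big/\binom{D+(n-p)/2}{D}.$$
In particular, $\mathcal E_{n,L}=D!\,(2/n)^D\,V\,\big(1+O(1/n)\big)$.

(c) If $p\ge3$ and $n-p\ge8D$, then
$$V\Big(\frac{D}{3n}\Big)^D\ \le\ \mathcal E_{n,L}\ \le\ 5V\Big(\frac{3D}{n-p}\Big)^D.$$

**What this says.** No finite depth closes the gap, and the process enters the bounds only through $V$. For $p\ge3$, a gap of $O(n^{-k})$ is achievable exactly when $L\ge\log_3(2k+1)$. The constants in (c) are absolute, so that part also covers depths that grow with $n$, up to $\log_3(n-p)-2$.

*Proof Sketch.* (i) A Gaussian trajectory is the product of an independent radius and direction. Along each direction, the error is the radius times a polynomial of degree $D$ in the squared radius. The weights cannot change its value at zero. Laguerre polynomials solve the resulting extremal problem, which gives (a). (ii) The statistic $mS/\sigma^2$ is exactly $\chi^2_m$. Inserting a Laguerre polynomial in (2) gives (b), and inserting $(1-s/\sigma^2)^D$ gives (c).

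At depth one, the same argument sharpens the main theorem of [ZWGZ25] directly.

**Corollary 3.5 (The one-layer gap).** For every stable Gaussian AR($p$) process and every $n>p$,
$$\frac{2}{n+4}\,\Gamma_p\preceq\Delta_n\preceq\frac{2}{n-p+2}\,\Gamma_p,\qquad \frac{2V}{n+4}\le\mathcal E_{n,1}\le\frac{2V}{n-p+2}.$$
Thus $B_p=2\Gamma_p$, which is always positive definite.

**Remark 3.6 (Size of the gap).** For $n=100$ and $p=4$, Theorem 3.4 gives the following bounds on $\mathcal E_{n,L}/V$.

| $L$ | $D$ | Lower bound | Upper bound |
|---|---|---|---|
| 1 | 1 | $1/52$ | $1/49$ |
| 2 | 4 | $2.9\times10^{-6}$ | $3.7\times10^{-6}$ |
| 3 | 13 | $7.6\times10^{-14}$ | $1.6\times10^{-13}$ |

> **Takeaway 2: Each Layer Roughly Triples the Exponent.** The gap is positive at every depth, but the rate $1/n$ is specific to one layer. For every $p$, a second layer reduces the gap from about $2V/n$ to about $384V/n^4$.

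### 3.3 Beyond Gaussianity

Let $\kappa:=\mathrm{Var}(\varepsilon_t^2)/\sigma^4$, $\gamma:=(\gamma_0,\dots,\gamma_p)^\top$ and $\varphi(\lambda):=\sum_{k\in\mathbb Z}\gamma_ke^{ik\lambda}$. For $c\in\mathbb R^{p+1}$ put $h_c(\lambda):=\sum_{j=0}^pc_j\cos j\lambda$. Write $\mathrm{av}$ for the average over $[-\pi,\pi]$, so that $\mathrm{av}(h_c\varphi)=c^\top\gamma$. Define a symmetric matrix $\Sigma$ by
$$c^\top\Sigma c=\kappa\,(c^\top\gamma)^2+2\,\mathrm{av}\big((h_c\varphi-c^\top\gamma)^2\big).\tag{3}$$
This is Bartlett's covariance matrix for the sample autocovariances. Let $\bar c$ be given by $h_{\bar c}=|\sum_ja_je^{ij\lambda}|^2/\mathbb ES$, so that $\bar c^\top\gamma=1$. Set
$$\nu:=\min_{c^\top\gamma=1}c^\top\Sigma c,\qquad\bar\nu:=\bar c^\top\Sigma\bar c.$$
By (3), $\kappa\le\nu\le\bar\nu$. For AR($p$) data we have $h_{\bar c}\,\varphi\equiv1$, and hence $\nu=\bar\nu=\kappa$.

**Theorem 3.7 (Depth–context law: linear processes).** Let $(x_t)$ be a linear process with $\mathbb E|\varepsilon_t|^{2\cdot3^L}<\infty$ and $\kappa>0$.

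(a) For all $p$ and $L$, $\ \liminf_n n^D\mathcal E_{n,L}\ge D!\,\nu^DV$. If $\varepsilon_t$ has infinite support, then also $\mathcal E_{n,L}>0$ for every $n>p$.

(b) We have
$$\limsup_n\,n^D\mathcal E_{n,L}\le\begin{cases}D!\,\bar\nu^DV&\text{if }L\le2\text{ or }p\ge2^{L-1},\\ (2D-1)!!\,\bar\nu^DV&\text{if }p\ge3.\end{cases}$$
For $p\in\{1,2\}$ and every $L$, $\ \mathcal E_{n,L}=O\big(n^{-(p+1)^{L-1}}\big)$.

(c) For all $p$, $\ n\,\mathcal E_{n,1}\to\nu V$ and $n\Delta_n\to\nu\,\Gamma_p$.

For a non-Gaussian autoregression with $L\le2$ or $p\ge2^{L-1}$, this gives $\mathcal E_{n,L}\sim D!\,(\kappa/n)^DV$. The moment condition is the one under which all polynomials of degree $3^L$ have finite risk. At $L=1$ it is the sixth moment assumed in [ZWGZ25], and their symmetry assumption is not needed. The condition $\kappa>0$ cannot be dropped: an autoregression with $\kappa=0$ has $S\equiv\sigma^2$, so its gap is zero by (2).

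*Proof Sketch.* The Gram matrix is a Toeplitz matrix with Gaussian fluctuations of size $n^{-1/2}$, plus a non-Gaussian boundary term of size $n^{-1}$. Large weights can amplify the boundary term, so we keep both scales in the limit. The constraint $\Phi(0)=0$ then fixes, to leading order, the top coefficient of the error in the direction $\gamma$. Orthogonality of Hermite polynomials turns that coefficient into the lower bound.

> **Takeaway 3: The Noise Law Changes Only the Constant.** The exponent comes from the architecture. For autoregressions, the leading constants in our bounds depend on the standardized noise only through its kurtosis.

## 4 Discussion

**Architectural Considerations.** Theorem 3.4(a) uses only that the forecast is an odd polynomial of degree at most $3^L$ with no linear term. It therefore also holds with any number of heads, any fixed attention masks and any zero padding. A free linear readout of the last column would remove the gap.

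**Representation and Training.** As in [ZWGZ25], the weights may depend on the process. This is why rates faster than $1/n$ are possible. Our constructions approach their limits with growing weights, and we make no claim about gradient training. If two zero rows are added to the input, weights independent of $n$ attain the rate $n^{-D}$ for every $p\ge1$ (Remark A.3).

**Cases Left Open.** For $p\in\{1,2\}$ and $L\ge3$ without padding, we only place the exponent between $(p+1)^{L-1}$ and $D$. For autoregressions with $3\le p<2^{L-1}$ the exponent is exact, but the constant is determined only up to the factor $(2D-1)!!/D!\le2^D$. For other linear processes and $L\ge2$, the two constants differ by a further factor $(\bar\nu/\nu)^D$.

## 5 Conclusion

We extended the one-layer gap theorem of Zhou, Wang, Goel and Zhang to every depth and identified its constant. With a window of at least three lags, the best $L$-layer LSA Transformer trails the linear predictor by $\Theta(n^{-(3^L-1)/2})$. The representational gap is always present, but it is very small after two or three layers. A large gap observed in deep LSA on a fixed autoregression with a long context must therefore have another source, such as optimization or limits on the weights.

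# Appendix

**Roadmap.** Appendix A proves the algebraic statements of Section 3.1. Appendix B proves the Gaussian bounds. Appendix C proves Theorem 3.7. Auxiliary lemmas appear at the end of the section that uses them.

## A Expressivity of Deep LSA

### A.1 The Degree Bound

*Proof of Lemma 3.1.* We show by induction that $H^{(\ell)}=T_\ell(G)H$, where $T_\ell$ is a matrix of polynomials of degree at most $(3^\ell-1)/2$ and $T_\ell(0)=I$. Take $T_0=I$. The Gram matrix of $T_\ell H$ is $T_\ell GT_\ell^\top$, so
$$T_{\ell+1}=T_\ell+P_\ell T_\ell GT_\ell^\top Q_\ell T_\ell.$$
This has degree at most $3\cdot\frac{3^\ell-1}{2}+1=\frac{3^{\ell+1}-1}{2}$ and equals $I$ at $G=0$. The last column of $H$ is $(\mathbf x^\top,0)^\top$. Hence $\Phi$ consists of the first $p$ entries of the last row of $T_L$, and these vanish at $G=0$. ∎

### A.2 Register Programs

**Goal.** We reduce the construction of networks to a recursion on polynomials in one variable.

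**Definition A.1 (Register program).** A *$k$-register program* consists of vectors $f_0,b\in\mathbb R^k$ with $b^\top f_0=1$, and matrices $\mathsf P_\ell,\mathsf Q_\ell\in\mathbb R^{k\times k}$ for $0\le\ell<L$. It generates polynomials in $s$ by
$$g_\ell=s\,f_\ell^\top\mathsf Q_\ell f_\ell,\qquad f_{\ell+1}=f_\ell+g_\ell\,\mathsf P_\ell f_\ell,$$
and it *computes* $q=b^\top f_L$.

Every such $q$ has $q(0)=1$ and degree at most $D$. Dividing all $\mathsf Q_\ell$ by $s_0$ replaces $q(s)$ by $q(s/s_0)$.

**Lemma A.2 (Simulation).** If $q$ is computed by a program with $k\le p$ registers, then $q$ is attainable.

*Proof.* Adding idle registers, we may assume $k=p$. For invertible $A$, the substitution
$$(f_0,b,\mathsf P_\ell,\mathsf Q_\ell)\mapsto(Af_0,\ A^{-\top}b,\ A\mathsf P_\ell A^{-1},\ A^{-\top}\mathsf Q_\ell A^{-1})$$
preserves $q$. So we may also assume $f_0=e_1$.

*Step 1: change of basis.* Let $R$ be invertible with last row $e_{p+1}^\top$. Suppose the weights $(\tilde P_\ell,\tilde Q_\ell)$ produce states $\tilde H^{(\ell)}$ from the input $RH$. Then the weights $(R^{-1}\tilde P_\ell R,\ R^\top\tilde Q_\ell R)$ produce $R^{-1}\tilde H^{(\ell)}$ from $H$. The two forecasts agree because $e_{p+1}^\top R^{-1}=e_{p+1}^\top$.

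Since $w\ne0$, the vectors $a$ and $e_{p+1}$ extend to a basis $a,v_2,\dots,v_p,e_{p+1}$. Let $R_\eta$ have rows $a^\top,\eta v_2^\top,\dots,\eta v_p^\top,e_{p+1}^\top$, and set
$$\tilde P_\ell=\begin{pmatrix}\mathsf P_\ell&0\\ b^\top\mathsf P_\ell&0\end{pmatrix},\qquad\tilde Q_\ell=\begin{pmatrix}\mathsf Q_\ell&0\\0&0\end{pmatrix}.$$
The forecast of this network on $R_\eta H$ is a polynomial in $(\eta,x_{1:n})$. For $\eta\ne0$ it is also the forecast of an $L$-layer network on $H$. It therefore suffices to evaluate it at $\eta=0$.

*Step 2: evaluation at $\eta=0$.* Let $u^\top:=a^\top H$. Then $\frac1mu^\top Mu=S$ and $u_{m+1}=-w^\top\mathbf x$. The first $p$ rows of $R_0H$ form the matrix $f_0u^\top$.

Suppose that after $\ell$ layers they form $f_\ell(S)u^\top$. Their Gram matrix is $Sf_\ell f_\ell^\top$, so the next layer adds to them
$$\mathsf P_\ell\,(Sf_\ell f_\ell^\top)\,\mathsf Q_\ell f_\ell u^\top=g_\ell\,\mathsf P_\ell f_\ell u^\top=(f_{\ell+1}-f_\ell)u^\top.$$
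It also adds $b^\top(f_{\ell+1}-f_\ell)u^\top$ to the last row. Over all layers, the last row gains $(q(S)-1)u^\top$. The label slot starts at zero, so it ends at $(1-q(S))w^\top\mathbf x$. ∎

**Remark A.3 (Padding).** If the input has $k-1$ additional zero rows, they can serve as registers $2,\dots,k$. The program is then simulated exactly, for every $p\ge1$, and no limit in $\eta$ is needed.

### A.3 Proof of Proposition 3.3

In parts (b) and (c) we may take $s_0=1$.

**Part (b): three registers.** Write $f_\ell=(\mathrm{Re}\,\zeta_\ell,\mathrm{Im}\,\zeta_\ell,r_\ell)^\top$ with $\zeta_0=r_0=1$, and let $\alpha=-\frac12+\frac i{2\sqrt3}$. Take $\mathsf Q_\ell=3^\ell\,\mathrm{diag}(1,1,0)$, and let $\mathsf P_\ell$ be the real-linear map $(\zeta,r)\mapsto(\alpha\zeta,-r)$. The program reads
$$g_\ell=3^\ell s|\zeta_\ell|^2,\qquad\zeta_{\ell+1}=(1+\alpha g_\ell)\zeta_\ell,\qquad r_{\ell+1}=(1-g_\ell)r_\ell.$$
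For real $g$ we have $|1+\alpha g|^2=1-g+g^2/3$. Therefore
$$g_{\ell+1}=3g_\ell-3g_\ell^2+g_\ell^3=1-(1-g_\ell)^3.$$
Since $g_0=s$, it follows that $1-g_\ell=(1-s)^{3^\ell}$ and $r_L=(1-s)^D$. Apply Lemma A.2 with $b=e_3$.

**Part (c): one or two registers.** For $p=2$, keep only $\zeta$. Run the recursion above for $L-1$ steps, and use $\mathsf P_{L-1}=-I$ in the last step. This computes $\mathrm{Re}\,\zeta_L=(1-s)^{3^{L-1}}\mathrm{Re}\,\zeta_{L-1}$.

For $p=1$, take $f_0=1$ and $\mathsf Q_\ell=(9/4)^\ell$, with $\mathsf P_\ell=-1/3$ for $\ell<L-1$. In these steps $g_{\ell+1}=g_\ell(3-g_\ell)^2/4$, so
$$1-g_{\ell+1}=(1-g_\ell)^2(1-g_\ell/4).$$
With $\mathsf P_{L-1}=-1$, the output $(1-g_{L-1})f_{L-1}$ is divisible by $(1-s)^{2^{L-1}}$.

**Part (a) for $p\ge2^{L-1}$.** Group the roots of $q$ to write $q=q_0\cdots q_{L-1}$, with $\deg q_\ell=3^\ell$ and $q_\ell(0)=1$. Use one register for each subset $A\subseteq\{0,\dots,L-2\}$, with initial value $1$. We maintain the following invariant: after $\ell\le L-1$ steps, register $A$ holds $\prod_{j\in A,\,j<\ell}q_j$.

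Under this invariant, the products of two registers are the polynomials $\prod_{j<\ell}q_j^{d_j}$ with $d_j\in\{0,1,2\}$. Their degrees $\sum_jd_j3^j$ take every value from $0$ to $3^\ell-1$. They therefore span all polynomials of degree less than $3^\ell$, including $(1-q_\ell)/s$. So we can choose $\mathsf Q_\ell$ with $g_\ell=1-q_\ell$.

For $\ell<L-1$, let $\mathsf P_\ell$ be diagonal, with entry $-1$ at the sets containing $\ell$ and $0$ elsewhere. This preserves the invariant. Finally, take $\mathsf P_{L-1}=-I$. The register of the full set then holds $q$, and Lemma A.2 applies.

**Part (a) for $p=1$, $L=2$.** This is the only remaining case. We use the label row as a temporary register. By Step 1 of Lemma A.2, we may take the two input rows to be $u^\top=a^\top H$ and the last row $y^\top$ of $H$. Write $\langle v,v'\rangle:=\frac1mv^\top Mv'$, so that $\langle u,u\rangle=S$.

Let $t\to\infty$. The roots of the real cubic $(q(s)-1)/s-t$ are $O(t^{1/3})$. It therefore has a real factorization
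$$(q(s)-1)/s-t=(s-r)(c_0+c_1s+c_2s^2),$$
with $c_2$ fixed, $r,c_1=O(t^{1/3})$ and $c_0=O(t^{2/3})$.

The first layer keeps $u$ and replaces $y$ by $y+tSu=tv$, where $v:=Su+y/t$. The second layer uses the single value vector $v-ru$ and adds to the last row
$$c_0\langle v-ru,u\rangle u+c_1\langle v-ru,v\rangle u+c_2\langle v-ru,v\rangle v.$$
After expansion, every term that contains $v$ has a coefficient of size $O(t^{2/3})$. Replacing $v$ by $Su$ therefore changes the sum by a polynomial in $x_{1:n}$ with coefficients $O(t^{-1/3})$. After this replacement, the sum is
$$S(S-r)(c_0+c_1S+c_2S^2)\,u=(q(S)-1-tS)\,u.$$
Thus the last row converges to $y+(q(S)-1)u$, whose last entry is $(1-q(S))w^\top\mathbf x$. ∎

## B The Gap for Gaussian Autoregressions

**Goal.** We prove Theorem 3.4 and Corollary 3.5.

**Setup.** Let $T_\beta$ have density proportional to $t^{\beta-1}e^{-t}$ on $(0,\infty)$. For every polynomial $\phi$,
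$$\mathbb E[T_\beta\,\phi(T_\beta)]=\mathbb E[T_\beta]\ \mathbb E[\phi(T_{\beta+1})].\tag{4}$$
A centered Gaussian vector $X\in\mathbb R^k$ with covariance $C\succ0$ factors as $\sqrt T\,\Theta$. Here $T=X^\top C^{-1}X/2$ has the law of $T_{k/2}$ and is independent of $\Theta$.

### B.1 The Lower Bound

**Proposition B.1.** Let $F$ be an odd polynomial in $x_{1:n}$ of degree at most $2D+1$, with no linear term. For every $v\in\mathbb R^p$,
$$\mathbb E[(F-v^\top\mathbf x)^2]\ge v^\top\Gamma_pv\Big/\binom{D+n/2+1}{D}.$$

*Proof.* Factor $x_{1:n}=\sqrt T\,\Theta$. Then $v^\top\mathbf x-F=\sqrt T\,q_\Theta(T)$ for a polynomial $q_\Theta$ of degree at most $D$. Since $F$ has no linear term, $v^\top\mathbf x=\sqrt T\,q_\Theta(0)$. By (4) and Lemma B.3(i),
$$\mathbb E[T\,q_\Theta(T)^2\mid\Theta]\ \ge\ \mathbb E[T]\,q_\Theta(0)^2\Big/\binom{D+n/2+1}{D}.$$
Now average over $\Theta$, using $\mathbb E[T]\,\mathbb E[q_\Theta(0)^2]=\mathbb E[(v^\top\mathbf x)^2]$. ∎

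By Lemma 3.1, every $L$-layer forecast is such an $F$. Taking $v=w$ proves Theorem 3.4(a).

### B.2 The Upper Bounds

The query $\mathbf x$ overlaps the context, so it is not independent of $S$. The next lemma accounts for this dependence exactly.

**Lemma B.2.** Let $T=mS/(2\sigma^2)$ and $v\in\mathbb R^p$. There are $V_0,V_1\ge0$ with $V_0+V_1=v^\top\Gamma_pv$ such that, for every polynomial $\phi$,
$$\mathbb E[\phi(T)(v^\top\mathbf x)^2]=V_0\,\mathbb E\phi(T_{m/2})+V_1\,\mathbb E\phi(T_{m/2+1}).$$

*Proof.* The first $m$ entries of $a^\top H$ are $\varepsilon_{p+1},\dots,\varepsilon_n$. Hence $T$ is the radial variable in the factorization $\varepsilon_{p+1:n}=\sqrt T\,\Theta$.

The AR recursion gives $v^\top\mathbf x=Y_0+Y_1$, with $Y_0$ linear in $x_{1:p}$ and $Y_1$ linear in $\varepsilon_{p+1:n}$. Put $V_i=\mathbb EY_i^2$. The variable $Y_0$ is centered and independent of $\varepsilon_{p+1:n}$. So the cross term vanishes, and $Y_0^2$ contributes the first summand. The variable $Y_1^2$ equals $T$ times a function of $\Theta$, so (4) gives the second summand. ∎

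*Proof of Theorem 3.4(b).* Let $q(s)=\mathsf q_{m/2}\big(ms/(2\sigma^2)\big)$, with $\mathsf q_\beta$ as in Lemma B.3. It is attainable by Proposition 3.3(a). For $\phi=\mathsf q_{m/2}^2$, the two expectations on the right in Lemma B.2 are equal, by Lemma B.3(ii). Thus, for every $v$,
$$\mathbb E[q(S)^2(v^\top\mathbf x)^2]=v^\top\Gamma_pv\Big/\binom{D+m/2}{D}.\tag{5}$$
Take $v=w$ and use (2). The asymptotic formula follows because $\binom{D+\beta}{D}=\frac{\beta^D}{D!}(1+O(1/\beta))$. ∎

*Proof of Theorem 3.4(c).* The hypothesis gives $D+n/2+1\le3n/4$. Since $D!\ge(D/e)^D$,
$$\binom{D+n/2+1}{D}\le\Big(\frac{3en}{4D}\Big)^D\le\Big(\frac{3n}{D}\Big)^D.$$
The lower bound now follows from (a).

For the upper bound, use $q(s)=(1-s/\sigma^2)^D$, which is attainable by Proposition 3.3(b). By (2) and Lemma B.2,
$$\mathcal E_{n,L}\le V\max_{k\in\{m,m+2\}}\mathbb E\big[(X_k/m)^{2D}\big],\qquad X_k:=\chi^2_k-m.$$
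For $|\lambda|\le1/4$ we have $\log\mathbb Ee^{\lambda(\chi_k^2-k)}=k\sum_{j\ge2}\frac{(2\lambda)^j}{2j}\le2k\lambda^2$. Take $\lambda=\sqrt{D/(2m)}\le1/4$. Then
$$\mathbb Ee^{\lambda|X_k|}\le2e^{2\lambda+2(m+2)\lambda^2}\le2e^{3/4}e^D\le5e^D.$$
Finally, $|X_k|^{2D}\le\big(\frac{2D}{e\lambda}\big)^{2D}e^{\lambda|X_k|}$. Therefore
$$\mathbb E\big[(X_k/m)^{2D}\big]\le5\Big(\frac{8D}{em}\Big)^D\le5\Big(\frac{3D}{m}\Big)^D.\qquad∎$$

*Proof of Corollary 3.5.* Take $D=1$. Proposition B.1 bounds (1) from below by $2v^\top\Gamma_pv/(n+4)$. For the polynomial $q$ in (5), the map $\Phi(G)=(1-q(S))v$ is linear in $G$. So (5) bounds (1) from above by $2v^\top\Gamma_pv/(m+2)$. The bounds on $\mathcal E_{n,1}$ are Theorem 3.4(a) and (b). ∎

### Auxiliary lemma used in Appendix B

We use the following properties of the Laguerre polynomials [Sze75, §5.1]. For $\beta>0$, the polynomials $\mathsf L_j^{(\beta-1)}$ have degree $j$ and real roots, and they are orthogonal for the law of $T_\beta$. Moreover,
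$$\mathbb E\big[\mathsf L_j^{(\beta-1)}(T_\beta)^2\big]=\mathsf L_j^{(\beta-1)}(0)=\binom{j+\beta-1}{j},\qquad\sum_{j=0}^D\mathsf L_j^{(\beta-1)}=\mathsf L_D^{(\beta)}.$$

**Lemma B.3 (Christoffel bound).** Let $\beta>0$ and $\mathsf q_\beta:=\mathsf L_D^{(\beta)}/\binom{D+\beta}{D}$.

(i) If $\deg q\le D$, then $\mathbb E[q(T_\beta)^2]\ge q(0)^2/\binom{D+\beta}{D}$.

(ii) $\mathsf q_\beta(0)=1$, and $\mathbb E[\mathsf q_\beta(T_\beta)^2]=\mathbb E[\mathsf q_\beta(T_{\beta+1})^2]=1/\binom{D+\beta}{D}$.

*Proof.* Put $\omega_j=\binom{j+\beta-1}{j}$. Evaluating the summation identity at zero gives $\sum_{j\le D}\omega_j=\binom{D+\beta}{D}$. If $q=\sum_jc_j\mathsf L_j^{(\beta-1)}$, then
$$q(0)^2=\Big(\sum_jc_j\omega_j\Big)^2\le\Big(\sum_jc_j^2\omega_j\Big)\Big(\sum_j\omega_j\Big)=\mathbb E[q(T_\beta)^2]\binom{D+\beta}{D}.$$
This is (i). Equality holds when all $c_j$ are equal, as they are for $\mathsf q_\beta$. The value at $T_{\beta+1}$ is the norm formula with $\beta+1$ in place of $\beta$. ∎

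## C The Gap for Linear Stationary Processes

**Goal.** We prove Theorem 3.7. Its hypotheses are in force throughout this section.

**Setup.** Let $\mathbf x':=(x_1,\dots,x_p)^\top$ and
$$N:=\mathbf x\mathbf x^\top-\mathbf x'\mathbf x'^\top,\qquad\xi_n:=\sqrt m\,(G_{1,1+j}-\gamma_j)_{j=0}^p.$$
Telescoping gives $m(G_{i+1,j+1}-G_{ij})=N_{ij}$ for $1\le i,j\le p$. Write $\mathrm{Toep}(v)$ for the symmetric Toeplitz matrix with first row $v^\top$. Then there is a linear map $J$, depending only on $p$, such that
$$G=\mathrm{Toep}\big(\gamma+m^{-1/2}\xi_n\big)+m^{-1}J(N).\tag{6}$$

We use Bartlett's theorem in the following form [BD91, Proposition 7.3.3]. For a linear process with $\mathbb E\varepsilon_t^4<\infty$, the vector $\xi_n$ converges in law to a centered Gaussian with covariances
$$(\kappa-2)\gamma_i\gamma_j+\sum_{k\in\mathbb Z}\big(\gamma_k\gamma_{k-i+j}+\gamma_{k+j}\gamma_{k-i}\big),\qquad0\le i,j\le p.$$
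By Parseval's identity, the sum equals $2\,\mathrm{av}(\varphi^2\cos i\lambda\cos j\lambda)$. So this covariance matrix is the matrix $\Sigma$ of (3).

If $c^\top\Sigma c=0$, then $\kappa>0$ forces $h_c\varphi\equiv0$. The function $\varphi$ is continuous and not identically zero, so $h_c$ vanishes on an interval and $c=0$. Hence $\Sigma\succ0$. The minimum defining $\nu$ is attained at $c_*=\nu\,\Sigma^{-1}\gamma$.

Let $\mu$ be the common law of $\mathbf x$ and $\mathbf x'$, and let $\Lambda:=\mathcal N(0,\Sigma)\otimes\mu\otimes\mu$. The *weighted degree* of a polynomial in $(\xi,\mathbf x,\mathbf x')$ counts each coordinate of $\xi$ twice. Lemma C.3 shows that all moments of $(\xi_n,\mathbf x,\mathbf x')$ of weighted degree at most $4D+2$ converge to those of $\Lambda$.

Finally, $\mathrm{He}_D$ is the monic Hermite polynomial. It has real roots. Under $\mathcal N(0,1)$ it is orthogonal to all polynomials of lower degree and has second moment $D!$.

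### C.1 The Lower Bound

**Proposition C.1.** Let $\Phi$ range over the $\mathbb R^p$-valued polynomials of degree at most $D$ with $\Phi(0)=0$. For every $v\in\mathbb R^p$,
$$\liminf_{n}\ m^D\inf_\Phi\mathbb E\big[(v^\top\mathbf x-\Phi(G)^\top\mathbf x)^2\big]\ \ge\ D!\,\nu^D\,v^\top\Gamma_pv.$$

*Proof.* Write $|v|_\Gamma:=(v^\top\Gamma_pv)^{1/2}$.

*Step 1: a fixed space of error functions.* Let $K$ be the support of $\mu$. The support of $\Lambda$ is $\Omega=\mathbb R^{p+1}\times K\times K$, and it contains $(\xi_n,\mathbf x,\mathbf x')$ almost surely. Let $\mathcal F$ be the space of functions on $\Omega$ of the form
$$F(\xi,\mathbf x,\mathbf x')=U(\xi,\ \mathbf x\mathbf x^\top-\mathbf x'\mathbf x'^\top)^\top\mathbf x,$$
where $U$ is an $\mathbb R^p$-valued polynomial of total degree at most $D$ in $(\xi,N)$.

This space is finite-dimensional and consists of continuous functions. So $\|F\|:=\|F\|_{L^2(\Lambda)}$ is a norm on it. By Lemma C.3, the quadratic forms $F\mapsto\mathbb E[F(\xi_n,\mathbf x,\mathbf x')^2]$ converge pointwise to $\|F\|^2$. In finite dimension this convergence is uniform on the unit sphere. Hence there are $\delta_n\to0$ such that
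$$\mathbb E[F(\xi_n,\mathbf x,\mathbf x')^2]\ge(1-\delta_n)\|F\|^2\qquad\text{for all }F\in\mathcal F.\tag{7}$$

*Step 2: control of the coefficients.* Write $U(\xi,0)=\sum_{j=0}^DU_j(\xi)$, with $U_j$ homogeneous of degree $j$. We have $F(\xi,\mathbf x,\mathbf x)=U(\xi,0)^\top\mathbf x$, and $K$ spans $\mathbb R^p$ because $\Gamma_p\succ0$. So each $U_j$ is determined by the function $F$ and depends linearly on it. Hence there is a constant $C$ with
$$|U_j(\gamma)|_\Gamma\le C\|F\|\qquad(0\le j\le D,\ F\in\mathcal F).\tag{8}$$

For $j=D$ we need the exact constant. Under $\Lambda$, put $t=c_*^\top\xi$ and $\xi^\perp=\xi-t\gamma$. Then $\mathrm{Var}(t)=\nu$ and $\mathrm{Cov}(\xi,t)=\Sigma c_*=\nu\gamma$. So $t$ is independent of $(\xi^\perp,\mathbf x,\mathbf x')$.

Given $(\xi^\perp,\mathbf x,\mathbf x')$, the function $F$ is a polynomial in $t$ of degree at most $D$. Monomials of $U$ that involve $N$ have degree less than $D$ in $\xi$. The coefficient of $t^D$ is therefore $U_D(\gamma)^\top\mathbf x$. Projecting onto $\mathrm{He}_D(t/\sqrt\nu)$ and then averaging gives
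$$\|F\|^2\ge D!\,\nu^D\,|U_D(\gamma)|_\Gamma^2.\tag{9}$$

*Step 3: the constraint at the origin.* By (6), the error $v^\top\mathbf x-\Phi(G)^\top\mathbf x$ equals $F(\xi_n,\mathbf x,\mathbf x')$, where $F\in\mathcal F$ is given by
$$U(\xi,N)=v-\Phi\big(\mathrm{Toep}(\gamma+m^{-1/2}\xi)+m^{-1}J(N)\big).$$
Since $\Phi(0)=0$,
$$v=U(-\sqrt m\,\gamma,0)=\sum_{j=0}^D(-\sqrt m)^j\,U_j(\gamma).$$
Divide by $m^{D/2}$, and apply (9) to the top term and (8) to the others. This gives
$$m^{-D/2}|v|_\Gamma\le\Big((D!\,\nu^D)^{-1/2}+CD\,m^{-1/2}\Big)\|F\|.$$
The constants do not depend on $\Phi$ or $n$. Together with (7), this proves the claim. ∎

*Proof of Theorem 3.7(a).* The asymptotic bound follows from Lemma 3.1 and Proposition C.1 with $v=w$.

Now suppose that $\varepsilon_t$ has infinite support, and let a polynomial in $x_{1:n}$ vanish almost surely. Given the earlier innovations, $x_n$ has infinite support. So the coefficient of each power of $x_n$ vanishes almost surely. By induction on $n$, the polynomial is zero.

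The polynomials of degree at most $3^L$ with no linear term form a finite-dimensional, hence closed, subspace of $L^2$. By the preceding paragraph it does not contain $w^\top\mathbf x$. It contains every forecast, so $\mathcal E_{n,L}>0$. ∎

### C.2 The Upper Bounds

*Proof of Theorem 3.7(b).* Let $s_0=\mathbb ES>0$. The definition of $\bar c$ says that $a^\top\mathrm{Toep}(v)a=s_0\,\bar c^\top v$ for all $v$. By (6),
$$\tau_n:=\sqrt m\,(S/s_0-1)=\bar c^\top\xi_n+m^{-1/2}a^\top J(N)a/s_0.$$
Let $\pi_n\to\pi$ be polynomials of degree at most $D$. Then $\pi_n(\tau_n)^2(w^\top\mathbf x)^2$ is a polynomial in $(\xi_n,\mathbf x,\mathbf x')$ of weighted degree at most $4D+2$, with convergent coefficients. With $Z\sim\mathcal N(0,1)$, Lemma C.3 gives
$$\mathbb E[\pi_n(\tau_n)^2(w^\top\mathbf x)^2]\to V\,\mathbb E\big[\pi(\sqrt{\bar\nu}\,Z)^2\big].\tag{10}$$
We combine (2) and (10) in three cases.

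If $L\le2$ or $p\ge2^{L-1}$, then for large $n$ Proposition 3.3(a) applies to
$$q(s)=\mathrm{He}_D\big(\sqrt{m/\bar\nu}\,(s/s_0-1)\big)\big/\,\mathrm{He}_D\big(-\sqrt{m/\bar\nu}\big).$$
Here $m^{D/2}q(S)=\pi_n(\tau_n)$, with limit $\pi(\tau)=(-\sqrt{\bar\nu})^D\,\mathrm{He}_D(\tau/\sqrt{\bar\nu})$. The limit in (10) is $D!\,\bar\nu^DV$.

If $p\ge3$, take $q(s)=(1-s/s_0)^D$. Then $m^{D/2}q(S)=(-\tau_n)^D$, and the limit is $(2D-1)!!\,\bar\nu^DV$.

If $p\le2$, let $k=(p+1)^{L-1}$ and take $q(s)=(1-s/s_0)^k\,\tilde q(s)$ from Proposition 3.3(c). Then $m^{k/2}q(S)=\pi_n(\tau_n)$, with limit $\pi(\tau)=(-\tau)^k\tilde q(s_0)$. So $m^k\mathcal E_{n,L}$ is bounded. ∎

*Proof of Theorem 3.7(c).* Fix $v\in\mathbb R^p$. The layer with $P=e_{p+1}e_1^\top$ and $Q=c_*(v^\top,0)$ outputs
$$(e_1^\top Gc_*)\,v^\top\mathbf x=(1+m^{-1/2}c_*^\top\xi_n)\,v^\top\mathbf x.$$
By Lemma C.3, $m$ times its squared $L^2$ distance from $v^\top\mathbf x$ tends to $\nu\,v^\top\Gamma_pv$. Proposition C.1 with $D=1$ gives the matching lower bound. Taking $v=w$ proves the first limit. Taking arbitrary $v$ in (1) proves the second. ∎

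### Auxiliary lemmas used in Appendix C

The first lemma follows by the martingale projection method of [Wu05].

**Lemma C.2 (Moment inequality).** Let $r\ge2$ and $j\ge0$. For $i=1,2$, let $\phi_i(\varepsilon_0)$ be centered with $b_i:=\|\phi_i(\varepsilon_0)\|_{2r}<\infty$. Put $y^{(i)}_t=\sum_k\psi_k\phi_i(\varepsilon_{t-k})$ and $Y_t=y_t^{(1)}y^{(2)}_{t-j}$. Then
$$\Big\|\sum_{t=1}^m(Y_t-\mathbb EY_t)\Big\|_r\le C\,b_1b_2\sqrt m,$$
where $C$ depends only on $r$ and $\Psi:=\sum_k|\psi_k|$.

*Proof.* Let $\mathcal G_i=\sigma(\varepsilon_s:s\le i)$ and $\Pi_i=\mathbb E[\,\cdot\mid\mathcal G_i]-\mathbb E[\,\cdot\mid\mathcal G_{i-1}]$. By backward martingale convergence and the zero–one law, $Y_t-\mathbb EY_t=\sum_{k\ge0}\Pi_{t-k}Y_t$ in $L^r$.

Let $Y_t^*$ be $Y_t$ with $\varepsilon_{t-k}$ replaced by an independent copy. Then $\Pi_{t-k}Y_t=\mathbb E[Y_t-Y_t^*\mid\mathcal G_{t-k}]$. With $\psi_i=0$ for $i<0$, Hölder's inequality gives
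$$\|\Pi_{t-k}Y_t\|_r\le2\Psi b_1b_2\big(|\psi_k|+|\psi_{k-j}|\big)=:d_k.$$
For fixed $k$, the terms $\Pi_{t-k}Y_t$ are martingale differences in $t$. The inequalities of Burkholder and Minkowski give $\|\sum_{t\le m}\Pi_{t-k}Y_t\|_r\le C_r\sqrt m\,d_k$. Summing over $k$ finishes the proof. ∎

**Lemma C.3 (Joint convergence of moments).** If $F$ is a polynomial of weighted degree at most $4D+2$, then $\mathbb EF(\xi_n,\mathbf x,\mathbf x')\to\int F\,d\Lambda$.

*Proof.* *Step 1: convergence in law.* Let $k=\lfloor n^{1/4}\rfloor$, $I_1=\{t:|t|\le k\}$ and $I_2=\{t:|t-n|\le k\}$. These sets are disjoint for large $n$. Replace the innovations in $I_1\cup I_2$ by independent copies, and denote the resulting quantities by $\tilde x_t$ and $\tilde\xi_n$. Then
$$\sum_t\|x_t-\tilde x_t\|_2\le\sqrt2\,\sigma\,\Psi\,(4k+2).$$
By the Cauchy–Schwarz inequality, $\mathbb E|\xi_n-\tilde\xi_n|=O(k/\sqrt m)\to0$.

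The three vectors $\tilde\xi_n$, $\mathbb E[\mathbf x\mid\varepsilon_{I_2}]$ and $\mathbb E[\mathbf x'\mid\varepsilon_{I_1}]$ are independent. The first has the law of $\xi_n$. The other two differ from $\mathbf x$ and $\mathbf x'$ by $o(1)$ in $L^2$. By Bartlett's theorem, $(\xi_n,\mathbf x,\mathbf x')$ therefore converges in law to $\Lambda$.

*Step 2: uniform integrability.* Let $r=2D+1=3^L$. By Young's inequality,
$$|F|\le C\big(1+|\xi|^r+|\mathbf x|^{2r}+|\mathbf x'|^{2r}\big).$$
The last two terms have a fixed law with finite mean. It remains to show that $|\xi_n|^r$ is uniformly integrable.

Write $\varepsilon_t=\varepsilon_t'+\varepsilon_t''$, where $\varepsilon'_t$ is $\varepsilon_t\mathbf 1\{|\varepsilon_t|\le A\}$ minus its mean. Then $\|\varepsilon_t''\|_{2r}\to0$ as $A\to\infty$. Expanding the centered products gives $\xi_n=\xi_n'+\xi_n''$, where $\xi_n'$ collects the products that involve only $\varepsilon'$.

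By Lemma C.2, $\sup_n\|\xi_n'\|_{2r}<\infty$ for each $A$, and $\sup_n\|\xi_n''\|_r\to0$ as $A\to\infty$. These two facts give the uniform integrability of $|\xi_n|^r$. Together with Step 1, this proves the lemma. ∎
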